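\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathbf E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Am}{\mathcal A_m}
\newcommand{\tA}{\widetilde A}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}

\title{The simulation cost of linear-quadratic control\\
under non-Markovian switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under non-Markovian switching, a linear-quadratic control problem is solved by a
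backward stochastic Riccati equation whose solution $P$ depends on the whole past.
We study how many calls to a conditional simulator are needed to evaluate $P$.
Suppose that the switching times are totally inaccessible, that the control does not
enter the noise, and that $N$ bounds the state dimension, the coefficients, the
inverse of the state weight and $P$ itself. We construct an unbiased estimator which
reaches accuracy $\eps$ with $N^{O(\log N)}\eps^{-2}$ expected calls, uniformly in
the horizon and in the switching law. If state-dependent Brownian noise is present,
the simulator must also return an associated linear flow. We then prove that
$N^{\Omega(\log N)}\eps^{-2}$ calls are necessary, already for one fixed and known
time-periodic system of dimension five with eleven regimes, in which only the horizon
and the switching law vary.
\end{abstract}

\section{Introduction}

Consider a state equation modulated by a regime process $I$,
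$$
dX_t=(A(t,I_t)X_t+B(t,I_t)u_t)\,dt+\sum_{j=1}^dC^j(t,I_t)X_t\,dW^j_t,
$$
together with the cost
$\E[\int_0^T(\langle S_tX_t,X_t\rangle+|u_t|^2)\,dt+\langle GX_T,X_T\rangle]$.
If $I$ is a finite Markov chain and the weights depend only on time and regime, the
problem reduces to coupled ordinary Riccati equations, one for each regime
\cite{CFT}. Confortola, Fuhrman, Guatteri and Tessitore \cite{CFGT} allow a general
marked point process and path-dependent coefficients. They show that the value is
$\langle P_tx,x\rangle$ and that the optimal feedback is $u_t=-B_t'P_{t-}X_t$, where
$P$ solves a backward stochastic Riccati equation.

The two solutions have the same form, but the second cannot be tabulated, since $P_t$
is a function of the entire history. A controller needs its value at the history that
has actually occurred. This paper determines the cost of obtaining that value when
the switching law is available through a simulator which continues any given history.

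Let $N$ bound the state dimension, the coefficients, $S^{-1}$ and $P$. The bounds on
$S^{-1}$ and $P$ are quantitative forms of observability and stabilizability. We make
no assumption of mixing, finite memory, bounded jump intensity or regularity in the
path. The results are as follows.
\begin{enumerate}
\item There is an unbiased estimator of $P_t$ with second moment $N^{O(1)}$ and
expected cost $N^{O(\log N)}$, for every horizon (Theorem \ref{th:upper}). Accuracy
$\eps$ therefore costs $N^{O(\log N)}\eps^{-2}$. The same bound holds for the
infinite-horizon value, and the estimator yields nearly optimal feedback controls.
\item This is optimal up to the constant in the exponent, even for a single known
five-dimensional system (Theorem \ref{th:lower}). For that system, $N^{\Omega(\log N)}$
calls are needed just to find the optimal cost within a factor of two. Under Markov
switching it would be solved by eleven ordinary Riccati equations of size $5\times5$.
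\end{enumerate}

We recall what is known about simulation methods for equations of this kind. Scenario
trees grow exponentially with the number of stages \cite{SN}. Randomized multilevel
methods attain the rate $\eps^{-2}$ for smooth nested expectations of fixed depth,
with constants that deteriorate at least exponentially in the depth \cite{SW}; see
also \cite{SHK}. Branching representations are unbiased and allow path dependence,
but they require a smallness condition on the horizon or the nonlinearity \cite{HTT}.
Multilevel Picard methods come close to the rate $\eps^{-2}$, with constants at least
exponential in the horizon \cite{HJKN}. For discounted Bellman equations they cost
$\eps^{-c}$, and $c$ may become arbitrarily large as the discount factor approaches
one \cite{BJKK}. Signature methods for linear-quadratic problems are studied in
\cite{ABS}, and policy iteration for non-Markovian control in \cite{PT}. We know of no
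earlier bound for the stochastic Riccati equation that is quasi-polynomial in $N$,
and of no superpolynomial lower bound for a fixed system.

For the upper bound we join the Riccati equation to a trivial one by a complex
parameter. We show that the solution is holomorphic, and its closed loop stable, in a
disc containing both equations. Its Taylor series converges on a polynomial scale of
degrees. One Lyapunov equation doubles the number of known coefficients, so the
simulations need to be nested only to logarithmic depth. Several ingredients are
classical: expansion around a reference medium \cite{MS}, Newton's method for Riccati
equations \cite{Kl} and for power series \cite{BK,EKL}, splitting \cite{KH}, and
randomized truncation \cite{RG}.

The lower bound borrows from quantum query complexity. The recursive use of a hidden
tree structure follows Zhan, Kimmel and Hassidim \cite{ZKH}. Our basic query problem
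is modelled on extremal Forrelation \cite{AA,GS}, and the two estimates of the optimal
cost correspond to the two witnesses of a span program \cite{Re}. The new point is to
replace the Hadamard transform by a martingale transform, which a system of fixed
dimension can carry out. We also use the composition theorem of \cite{GLSS}.

The constants in our exponents are large and have not been optimized. We do not treat
a degenerate state weight or control-dependent noise, and we do not know the smallest
dimension in which the lower bound holds.

\section{General framework and preliminaries}

We work on the canonical space of a Brownian motion $W=(W^1,\dots,W^d)$ and an
independent marked point process with marks in a Borel space $K$. The current mark is
$I_t$ and the compensated jump measure is $\tilde\mu$. As in \cite{CFGT} we always
impose

\medskip\noindent\textbf{Assumption (A)} The compensator of the counting process of
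the jumps is continuous.\medskip

We write $\E_t$ for conditional expectation in the completed filtration generated by
$W$ and the point process. The symbol $|\cdot|$ is the Euclidean or operator norm and
$\|\cdot\|$ is the Frobenius norm. A prime denotes transposition \emph{without}
conjugation, and a star denotes the adjoint. Sums over the components of $W$ are often
implicit. A c\`adl\`ag process is replaced by its left limits wherever predictability
is required.

Let $A,B,C^j,S$ be bounded and predictable and let $G$ be bounded and measurable at
time $T$, with $S,G$ symmetric and nonnegative. The state $X\in\R^n$ and the cost are
$$
dX_s=(A_sX_s+B_su_s)\,ds+C_sX_s\,dW_s,\qquad X_t=x,
$$
$$
J(t,x,u)=\E_t\Big[\int_t^T(\langle S_sX_s,X_s\rangle+|u_s|^2)\,ds
+\langle GX_T,X_T\rangle\Big],
$$
where $u$ is predictable and square integrable. By
\cite[Proposition 4.4, Theorems 4.5 and 4.6]{CFGT}, the equation
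\begin{equation}\label{eq:riccati}
-dP=(A'P+PA+C'PC+C'Q+QC+S-PBB'P)\,ds-Q\,dW-\int_KU\,d\tilde\mu,\quad P_T=G,
\end{equation}
has a unique solution with $P$ bounded and nonnegative and $Q,U$ square integrable.
The value is $\langle P_tx,x\rangle$, and
\begin{equation}\label{eq:fund}
J(t,x,u)=\langle P_tx,x\rangle+\E_t\int_t^T|u_s+B_s'P_sX_s|^2\,ds.
\end{equation}
The Lyapunov equation is obtained by deleting the quadratic term and allowing any
bounded symmetric $S,G$. It has a unique solution, whose first component is bounded
\cite[Proposition 4.1 and Theorem 4.2]{CFGT}.

Put $A^0=-\frac12\sum_j(C^j)'C^j$ and $\tA=A-A^0$. For a bounded predictable $F$, an
\emph{$F$-flow} is a vector or matrix solution of
$$
dX=(A^0+F)X\,ds+CX\,dW .
$$
Let $\Phi_{t,s}$ be the $0$-flow with $\Phi_{t,t}=\Id$. For a real $0$-flow we have
$d\|X\|^2=2\sum_j\langle X,C^jX\rangle\,dW^j$. Hence, if $\sum_j|C^j|^2\le\Lambda$,
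\begin{equation}\label{eq:moments}
\E_t\|\Phi_{t,s}x\|^2=\|x\|^2,\qquad
\E_t\|\Phi_{t,s}x\|^4\le e^{4\Lambda(s-t)}\|x\|^4 .
\end{equation}
Given bounded symmetric $f$ and $\Gamma$, we say that $D$ \emph{has data $(f,\Gamma)$}
if it is the first component of the solution of
$$
-dD=(A^0D+DA^0+C'DC+C'Q+QC+f)\,ds-Q\,dW-\int_KU\,d\tilde\mu,\qquad D_T=\Gamma.
$$
For example, $\Id$ has data $(0,\Id)$. By linearity, the entries of $f,\Gamma,D$ may
also be complex, or belong to $\R[z]/(z^m)$. We allow the same entries in flows. The
matrices $A^0$ and $C^j$ are always real.

\begin{lemma}\label{lem:ito}
Let $D$ have data $(f,\Gamma)$. For $i=1,2$ let $X^i$ be an $F^i$-flow with a
deterministic value at time $t$. Then for $t\le t_1\le T$,
$$
(X^1_t)'D_tX^2_t=\E_t\Big[(X^1_{t_1})'D_{t_1}X^2_{t_1}
+\int_t^{t_1}(X^1)'\big(f-(F^1)'D-DF^2\big)X^2\,ds\Big].
$$
\end{lemma}
\pf In It\^o's formula for $(X^1)'DX^2$, the drift terms containing $A^0$, $C$ or $Q$
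cancel. The remaining local martingale is bounded by a constant times
$\sup\|X^1\|\sup\|X^2\|$. This is integrable, so it is a martingale. \qed

\begin{definition}\label{def:sim}
A \emph{history} at time $t$ is a path of $W$ and of the point process on $[0,t]$. A
\emph{call} to the simulator takes such a history and a time $s\in(t,T]$. Using fresh
randomness, it returns an extension to $[0,s]$ drawn from the conditional law. It also
returns $A_s,B_s,C_s,S_s,\Phi_{t,s}$, and $G$ if $s=T$. The \emph{cost} of a
randomized algorithm is its expected number of calls.
\end{definition}

If $C=0$ then $\Phi=\Id$. Otherwise $\Phi$ is a functional of the simulated path, and
we assume that it is returned exactly. Algorithms use exact real arithmetic. We write
$\EE$ for expectation over the randomness of an algorithm and its calls. Our
algorithms extend histories to $T$ or to independent times with a density. Identities
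that hold almost surely at almost every time may therefore be used at the histories
they visit.

\section{Assumptions and statement of the results}

\begin{hypothesis}\label{hyp}
For a given $N\ge2$ we have $n\le N$ and, almost surely for all $t\le T$,
$$
|A_t|\le N,\qquad |B_t|^2\le N,\qquad \sum_j|C^j_t|^2\le N,\qquad
N^{-1}\Id\le S_t\le N\Id,\qquad P_t\le N\Id .
$$
\end{hypothesis}

The last condition says that, from any history and any state $x$, some control has
expected cost at most $N|x|^2$. No such control has to be known. Below, $\log$ is to
base two, and $c$ denotes positive absolute constants which may change from line to
line.

\begin{theorem}\label{th:upper}
There is a randomized algorithm, given $N$, $n$ and $T$, with the following property.
Suppose that Assumption (A) and Hypothesis \ref{hyp} hold. For every $t<T$ and almost
every history at time $t$, it returns a matrix $\widehat P$ with
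$$
\EE\widehat P=P_t,\qquad \EE\|\widehat P\|^2\le N^c,
$$
at cost at most $N^{c\log N}$. Consequently, for $0<\eps\le1$, an average of
independent copies has root mean square error at most $\eps$ and cost at most
$N^{c\log N}\eps^{-2}$.
\end{theorem}

\begin{theorem}\label{th:lower}
There are constants $c_0>0$, $N_0$ and a system with $n=5$, $|K|=11$, $C=0$,
$S=G=\Id$ and bounded coefficients $A(t,I_{t-})$, $B(t,I_{t-})$, periodic in $t$, with
the following property. For each $N\ge N_0$ there is a horizon $T\le N$ for which the
two statements below hold. They concern algorithms which know the system and succeed
with probability at least $3/4$ under every switching law satisfying Assumption (A)
and Hypothesis \ref{hyp}.
\begin{enumerate}
\item Let $0<\eps\le1$. An algorithm which finds $P_0$ with error at most $\eps$ has
cost at least $N^{c_0\log N}\eps^{-2}$ for some such law.
\item An algorithm which finds the optimal cost from $(1,1,0,0,0)$ within a factor of
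two has cost at least $N^{c_0\log N}$ for some such law.
\end{enumerate}
\end{theorem}

\section{Solution of the Riccati equation by simulation}

Until the end of the proof of Theorem \ref{th:upper} we divide $P,S,G$ by $N$ and keep
their names. We put $R=NBB'$ and $\Lambda=N^2$. Then $P$ has data
$(\tA'P+P\tA+S-PRP,\,G)$, and
$$
|\tA|\le\Lambda,\qquad 0\le R\le\Lambda\Id,\qquad
\Lambda^{-1}\Id\le S\le\Id,\qquad 0\le G\le \Id,\qquad 0\le P\le\Id .
$$

\subsection{The Riccati equation with a complex parameter}

Let $\lambda=32\Lambda^3$. For $w\in\mathbb C$ define
$$
S^w=S+(1-w)(\lambda\Id-S),\qquad R^w=R+(1-w)(\lambda\Id-R),\qquad
G^w=G+(1-w)(\Id-G),
$$
$$
f^w(Y)=w(\tA'Y+Y\tA)+S^w-YR^wY .
$$

\begin{proposition}\label{prop:complex}
There are $\delta\in[N^{-c},1]$ and $L\le N^c$, depending only on $N$, such that the
following holds. For $|w|<1+\delta$ there is a unique bounded complex symmetric
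process $P^w$ with data $(f^w(P^w),G^w)$. It is holomorphic in $w$ for the uniform
norm, and
$$
P^0=\Id,\qquad P^1=P,\qquad |P^w|\le L.
$$
Moreover, with $F^w=w\tA-R^wP^w$, every $F^w$-flow with $X_t=x\in\mathbb C^n$ satisfies
\begin{equation}\label{eq:stable}
\E_t\Big[\int_t^T|X_s|^2ds+|X_T|^2\Big]\le L|x|^2 .
\end{equation}
\end{proposition}

\pf \emph{First step: local solutions.} By Lemma \ref{lem:ito} and \eqref{eq:moments},
on an interval of length $h$ a process with data $(f,\Gamma)$ is bounded by
$\sup|\Gamma|+h\sup|f|$. The map $f^w$ is locally Lipschitz, uniformly for $|w|\le2$.
Picard iteration therefore converges, uniformly in $w$, on an interval whose length
depends only on $N$ and on a bound for the terminal value. The same estimate shows
that bounded solutions are unique. If the terminal value is holomorphic in $w$, so are
the iterates and their limit. It is thus enough to prove $|P^w|\le L$ and
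\eqref{eq:stable} for any bounded solution on an interval $[t_0,T]$. The identities for
$P^0$ and $P^1$ follow from uniqueness.

\emph{Second step: $w$ close to $1$.} Let $F=\tA-RP$, so that $|F|\le2\Lambda$, and let
$X$ be an $F$-flow. Lemma \ref{lem:ito} with $D=P$ has the integrand
$S+PRP\ge\Lambda^{-1}\Id$, so $\E_t\int_t^T|X|^2\le\Lambda|x|^2$. With $D=\Id$ it then
gives $\E_t|X_T|^2\le(1+4\Lambda^2)|x|^2$. Thus \eqref{eq:stable} holds at $w=1$ with
the constant $L_0=6\Lambda^2$. By Lemma \ref{lem:ito} again, the solution $D$ of the
Lyapunov equation with data $(F'D+DF+g,\Gamma)$ satisfies
\begin{equation}\label{eq:L0}
|D|\le L_0\max(\sup|g|,\sup|\Gamma|).
\end{equation}
Set
$$
r_0=\frac1{8L_0\Lambda},\qquad \eta=\frac{r_0}{12L_0\lambda},\qquad
\delta=\frac{\eta^2}6,
$$
and let $|w-1|\le\eta$. The process $P+\Delta$ is a solution if $\Delta$ has data
$(F'\Delta+\Delta F+g(\Delta),\,G^w-G)$, where
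$$
g(\Delta)=(f^w-f^1)(P+\Delta)-\Delta R\Delta .
$$
On $\{|Y|\le2\}$ the map $f^w-f^1$ has both supremum and Lipschitz constant at most
$6\eta\lambda=r_0/(2L_0)$. Also $|G^w-G|\le\eta$. Consider the map which sends
$\Delta$ to the solution $D$ for $g=g(\Delta)$ and $\Gamma=G^w-G$. By \eqref{eq:L0} it
maps the ball of radius $r_0$ into the ball of radius $r_0/2+r_0/8$, with Lipschitz
constant at most $r_0/2+1/4$. It has a fixed point, and uniqueness gives
$|P^w-P|\le r_0$. Consequently
$$
|F^w-F|\le3\eta\lambda+\Lambda r_0\le\frac1{4L_0}.
$$
Let $H$ have data $(F'H+HF+\Id,\Id)$, so that $|H|\le L_0$. Apply Lemma \ref{lem:ito}
to $H$, an $F^w$-flow and its complex conjugate. The integrand is at least $|X|^2/2$,
which proves \eqref{eq:stable} with the constant $2L_0$.

\emph{Third step: the rest of the disc.} Let $q=|w-1|\ge\eta$ and $|w|<1+\delta$. Then
$$
2\,\mathrm{Re}(1-w)=q^2+1-|w|^2\ge q^2-3\delta\ge q^2/2 .
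$$
So the Hermitian parts of $S^w$, $R^w$ and $G^w$ are bounded below by $\Lambda^{-1}$,
by $\lambda q^2/8=4\Lambda^3q^2$ and by $\eta^2/4$ respectively. Let $X$ be an
$F^w$-flow with $X_t=x$, and put
$$
Y=P^wX,\qquad \mathcal E=\E_t\Big[\int_t^T(|X|^2+|Y|^2)\,ds+|X_T|^2\Big].
$$
Lemma \ref{lem:ito}, applied to $X$ and its conjugate, gives
$$
x^*P^w_tx=\E_t\Big[X_T^*G^wX_T+\int_t^T\big(X^*S^wX+Y^*(R^w)^*Y
+(w-\bar w)X^*\tA'Y\big)\,ds\Big].
$$
The last term of the integrand has modulus at most
$2q\Lambda|X||Y|\le|X|^2/(2\Lambda)+2\Lambda^3q^2|Y|^2$. Taking real parts, we obtain
\begin{equation}\label{eq:energy}
\tfrac14\eta^2\mathcal E\le|x|\,|P^w_tx| .
\end{equation}
Now pair $X$ with the $(-\Id)$-flow $Z_s=e^{-(s-t)}\Phi_{t,s}v$. Lemma \ref{lem:ito}
gives
$$
v'P^w_tx=\E_t\Big[Z_T'G^wX_T+\int_t^TZ'(Y+w\tA'Y+S^wX)\,ds\Big].
$$
By \eqref{eq:moments} and the Cauchy--Schwarz inequality,
$|P^w_tx|\le N^c\mathcal E^{1/2}$. Together with \eqref{eq:energy} this yields
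$\mathcal E\le N^c|x|^2$ and $|P^w_t|\le N^c$. \qed

\subsection{The Lyapunov equation for the Taylor coefficients}

Put $\rho=1+\delta/2$ and $z_*=1/\rho$, and expand
$$
P^{\rho z}=\sum_{k\ge0}P^{(k)}z^k .
$$
The series converges in a neighbourhood of the closed unit disc and equals $P$ at
$z_*$. Its coefficients are real, because $\overline{P^w}=P^{\bar w}$ by uniqueness.
Parseval's identity gives $\sum_k\|P^{(k)}\|^2\le nL^2$.

Let $\Am=\R^{n\times n}[z]/(z^m)$. We regard it as a Euclidean space with
$\|x\|^2=\sum_{k<m}\|x_k\|^2$, so that $\|xy\|\le\sqrt m\,\|x\|\|y\|$. Transposition
acts on each coefficient. Define
$$
\Pi=\Pi^{[m]}=\sum_{k<m}P^{(k)}z^k,\qquad D=D^{[m]}=\sum_{k<m}P^{(m+k)}z^k,
$$
so that $\Pi^{[2m]}=\Pi+z^mD$. For a polynomial $p=\sum p_kz^k$ write
$[p]_m=\sum_{k<m}p_{m+k}z^k$. Finally define the following elements of $\Am$:
$$
F=\rho z\tA-R^{\rho z}\Pi \pmod{z^m},\qquad V=[f^{\rho z}(\Pi)]_m,\qquad
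\Gamma=[G^{\rho z}]_m .
$$

\begin{lemma}\label{lem:jets}
The process $D$ has data $(F'D+DF+V,\Gamma)$ in $\Am$. Every $F$-flow in $\Am$ with
$X_t=x$ satisfies
$$
\E_t\Big[\int_t^T\|X_s\|^2ds+\|X_T\|^2\Big]\le L\|x\|^2 .
$$
\end{lemma}
\pf Modulo $z^{2m}$ we have
$f^{\rho z}(\Pi+z^mD)=f^{\rho z}(\Pi)+z^m(F'D+DF)$. Comparing the coefficients of
degrees $m,\dots,2m-1$ proves the first assertion.

Regard $x$ as a polynomial of degree less than $m$, and let $X(z)$ be the
$F^{\rho z}$-flow starting from $x(z)$. By Picard iteration it is holomorphic near the
closed unit disc, with values in $L^2(\Omega;C([t,T]))$. Since $F^{\rho z}=F$ modulo
$z^m$, its first $m$ Taylor coefficients form the $F$-flow in $\Am$. Apply
\eqref{eq:stable} to the columns of $X(z)$, average over $|z|=1$, and use Bessel's
inequality. \qed

An \emph{$m$-sampler} is a procedure which, from a history at time $t$, returns
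$\widehat\Pi\in\Am$ with $\EE\widehat\Pi=\Pi^{[m]}_t$ and
$\EE\|\widehat\Pi-\Pi^{[m]}_t\|^2\le1$. We denote by $\kappa_m$ a bound for its cost
that is valid at every time and almost every history.

Plain simulation of the Lyapunov equation is not enough for the next result, because a
flow which is stable in mean square can have exponentially large fourth moments. We
therefore split trajectories according to their size.

\begin{proposition}\label{prop:double}
Given an $m$-sampler, one can construct an unbiased estimator $\widehat D$ of
$D^{[m]}_t$ with $\EE\|\widehat D\|^2\le(Nm)^c$ and with cost at most
$(Nm)^c(1+\kappa_m)$.
\end{proposition}

\pf \emph{First step: the construction.} Let $\widehat\Pi_1,\widehat\Pi_2$ be
independent outputs of the sampler at the same history. Define $\widehat F$ and
$\widehat V$ by substituting $\widehat\Pi_1$ for $\Pi$ in the linear terms, and
$\widehat\Pi_1R^{\rho z}\widehat\Pi_2$ for $\Pi R^{\rho z}\Pi$. These estimators are
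unbiased. There is $b\le(Nm)^c$, depending only on $N$ and $m$, such that
$$
\EE\|\widehat Fx\|^2\le b\|x\|^2\quad(x\in\Am),\qquad \EE\|\widehat V\|^2\le b .
$$
Put $\beta=\max(4Lb,8\Lambda)$.

A \emph{particle} $p$ consists of a history, at some time $t$, and two elements
$x,y\in\Am$ of norm one. It is processed as follows, with fresh randomness.
\begin{enumerate}
\item Let $\tau-t$ be exponential with rate $\beta$. Extend the history to
$\tau\wedge T$, and put $x^\circ=\Phi_{t,\tau\wedge T}x$ and
$y^\circ=\Phi_{t,\tau\wedge T}y$.
\item If $\tau\ge T$, record the score $r(p)=(x^\circ)'\Gamma y^\circ$. The particle
has no children.
\item If $\tau<T$, compute $\widehat F,\widehat V$ at the new history and record
$r(p)=\beta^{-1}(x^\circ)'\widehat Vy^\circ$. Choose one of $x^\circ,y^\circ$ by a fair
coin and multiply it on the left by $\Id+2\widehat F/\beta$. Call the resulting pair
$(x^+,y^+)$. Create $\lfloor\|x^+\|\|y^+\|+\upsilon\rfloor$ children, where $\upsilon$
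is uniform on $(0,1)$. Each child carries the new history and the pair
$(x^+/\|x^+\|,\,y^+/\|y^+\|)$.
\end{enumerate}
Start from one particle $p_1$ with $x=y=\Id/\sqrt n$. Let $\widehat D$ be $n$ times the
sum of all the scores.

\emph{Second step: the mean of one step.} Put $d(p)=x'D_ty$. Lemma \ref{lem:ito} with
$F^1=F^2=-\frac\beta2\Id$ can be written as
\begin{equation}\label{eq:onestep}
x'D_ty=\EE\Big[1_{\tau\ge T}\,(x^\circ)'\Gamma y^\circ
+1_{\tau<T}\,(x^\circ)'\Big(D+\frac{F'D+DF+V}\beta\Big)_\tau y^\circ\Big].
\end{equation}
Given the new history, the mean of $(x^+)'D_\tau y^+$ is
$(x^\circ)'(D+(F'D+DF)/\beta)_\tau y^\circ$. Given also $x^+,y^+$, the mean number of
children is $\|x^+\|\|y^+\|$. Hence
$$
e(p)=r(p)+\sum_{\tilde p\text{ child of }p}d(\tilde p)-d(p)
$$
has mean zero.

By \eqref{eq:moments} and $\beta\ge8\Lambda$ we have
$\EE\|x^\circ\|^2\|y^\circ\|^2\le2$. Only one member of the pair is multiplied, so
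$$
\EE\big[1_{\tau<T}\|x^+\|^2\|y^+\|^2\big]\le2(2+8b/\beta^2).
$$
The norms of $D$ and $\Gamma$ are at most $N^c$. It follows that
$\EE\|e(p)\|^2\le(Nm)^c$.

\emph{Third step: the number of particles.} Let $\mathsf F$ denote left multiplication
by $F$ on $\Am$. In this Euclidean space, with $C^j$ acting by left multiplication,
let $H$ solve the Lyapunov equation with data
$(\mathsf F^*H+H\mathsf F+\Id,\Id)$. Lemmas \ref{lem:ito} and \ref{lem:jets} give
$0\le H\le L\,\Id$. On $\{\tau<T\}$, given the new history, the mean of
$\langle H_\tau x^+,x^+\rangle$ is
$$
\Big\langle\Big(H+\frac{\mathsf F^*H+H\mathsf F}\beta\Big)_\tau x^\circ,x^\circ\Big\rangle
+\frac2{\beta^2}\,\EE\langle H_\tau\widehat Fx^\circ,\widehat Fx^\circ\rangle .
$$
The last term is at most $\|x^\circ\|^2/(2\beta)$. The identity \eqref{eq:onestep} for
$H$, in which $V$ and $\Gamma$ are replaced by $\Id$, and $\EE\|x^\circ\|^2=1$ now give
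$$
2\beta\langle H_tx,x\rangle\ge1+2\beta\,\EE\big[1_{\tau<T}\langle H_\tau x^+,x^+\rangle\big].
$$
The same holds for $y$. Put
$h(p)=2\beta\langle H_tx,x\rangle^{1/2}\langle H_ty,y\rangle^{1/2}$. The
Cauchy--Schwarz inequality yields
$$
h(p)\ge1+\EE\sum_{\tilde p\text{ child of }p}h(\tilde p).
$$
Summing over generations, the total number $\mathcal N$ of particles satisfies
$\EE\mathcal N\le h(p_1)\le2\beta L$.

\emph{Fourth step: conclusion.} Process the particles $p_1,p_2,\dots$ in order of
creation. The event $\{i\le\mathcal N\}$ is known before the $i$th particle is
processed. So the variables $1_{i\le\mathcal N}\,e(p_i)$ are martingale differences,
and their second moments add up to at most $(Nm)^c\,\EE\mathcal N$. Their sum
telescopes to $(\widehat D-D_t)/n$. This proves unbiasedness and the moment bound.
Each particle has conditional expected cost at most $1+2\kappa_m$, so the total cost is
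at most $2\beta L(1+2\kappa_m)$. \qed

\subsection{Proof of Theorem \ref{th:upper}}

Since $\Pi^{[1]}=\Id$, we can take $\kappa_1=0$. An average of $(Nm)^c$ independent
copies of $\widehat\Pi+z^m\widehat D$ is a $2m$-sampler. Hence
$1+\kappa_{2m}\le(Nm)^c(1+\kappa_m)$. By induction, for $m=2^j$ the estimator
$\widehat D^{[m]}$ has cost at most $(N2^j)^{c(j+1)}$.

Draw an independent uniform variable $\upsilon$ on $(0,1)$, and compute the finite sum
$$
\widehat P=\Id+\sum_{m=1,2,4,\dots}1_{\upsilon\le z_*^m}\,\widehat D^{[m]}(z_*).
$$
We have $z_*^m\le e^{-m\delta/4}$, so the term of index $m$ has $L^2$ norm at most
$e^{-m\delta/8}(Nm)^c$. These norms add up to at most $N^c$, because
$\delta\ge N^{-c}$. In particular we may take expectations term by term:
$$
\EE\widehat P=\Id+\sum_{m=1,2,4,\dots}z_*^mD^{[m]}_t(z_*)=\sum_{k\ge0}P^{(k)}_tz_*^k=P_t .
$$
The cost is at most
$$
\sum_{j\ge0}\exp(-2^j\delta/4)\,(N2^j)^{c(j+1)} .
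$$
Choose an absolute $c_1\ge1$ such that $2^j\delta/4\ge2^{j/2}$ for $j>c_1\log N$. The
terms with $j\le c_1\log N$ contribute at most $N^{c\log N}$. The others are bounded by
the terms of the convergent series $\sum_j\exp(-2^{j/2})2^{cj^2}$. Multiplying
$\widehat P$ by $N$ undoes the normalization. \qed

\subsection{Infinite horizon and synthesis of a nearly optimal control}

We return to the original normalization. Assumption (A) remains in force, and
$0<\eps\le1$.

\begin{corollary}
Suppose that the coefficients are defined on $[0,\infty)$ and that Hypothesis
\ref{hyp} holds with $G=0$ for every $T$. Then the infinite-horizon value at time zero
is a quadratic form. Its matrix can be estimated with root mean square error $\eps$ at
cost $N^{c\log N}\eps^{-2}$.
\end{corollary}
\pf Let $v_T$ be the value at $x$ for the horizon $T$. It increases with $T$. The
optimal state satisfies $\E\int_0^T|X|^2\le N^2|x|^2$, so $\E|X_s|^2\le N^2|x|^2/T$ for
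some $s\le T$. For $T_1>T$, switch at time $s$ to the optimal feedback for the horizon
$T_1$. This shows that $v_{T_1}\le v_T+N^3|x|^2/T$.

The optimal controls, extended by zero, are bounded in $L^2$. By lower semicontinuity
on bounded intervals, a weak limit has cost at most $\lim v_T$. So this limit is the
infinite-horizon value. Apply Theorem \ref{th:upper} with $T=2N^4/\eps$ and accuracy
$\eps/2$. \qed

\begin{corollary}
Under Hypothesis \ref{hyp} there is a randomized feedback whose expected control cost
from any $x$ is at most $\langle P_0x,x\rangle+\eps|x|^2$. Running it on $[0,T]$ takes
at most $(1+T)N^{c\log N}\eps^{-c}$ expected calls.
\end{corollary}
\pf Let $h_0=(\eps/N)^{c_2}$, with $c_2$ a large absolute constant. Use the grid
$t_j=jh$, where $h=T/\lceil T/h_0\rceil$. At time $t_j$, estimate $P_{t_j}$ at the
observed history with mean square error $h_0$. Let $\widehat P_j$ be the Frobenius
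projection of the estimate on the convex set $\{0\le Y\le N\Id\}$. Apply
$u_s=-B_s'\widehat P_jX_s$ on $(t_j,t_{j+1}]$. The number of calls is as stated.

The control is admissible for each outcome of the auxiliary randomness. So by
\eqref{eq:fund} its expected cost $\bar J$ exceeds the optimum by
$$
\Delta=\sum_j\E\int_{t_j}^{t_{j+1}}|B_s'(P_s-\widehat P_j)X_s|^2ds .
$$
Write $\lesssim$ for an inequality up to a factor $N^c$. Abbreviate $P_j=P_{t_j}$ and
$X_j=X_{t_j}$, and let $\E_j$ condition on the history at $t_j$ and on the earlier
estimates. For $s\in[t_j,t_{j+1}]$, standard estimates for linear equations and Lemma
\ref{lem:ito} give
$$
\E_j|X_s-X_j|^2\lesssim h|X_j|^2,\qquad \|P_s-\E_sP_{j+1}\|\lesssim\sqrt h .
$$
Let $a_j=\E_j\|P_{j+1}\|^2-\|\E_jP_{j+1}\|^2$. By these bounds and Jensen's inequality,
$$
\E_j|(P_s-\widehat P_j)X_s|^2\lesssim(h_0+a_j)|X_j|^2,
$$
$$
a_j|X_j|^2\le\E_j\big[\|P_{j+1}\|^2|X_{j+1}|^2\big]-\|P_j\|^2|X_j|^2+N^c\sqrt h\,|X_j|^2 .
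$$
Also $h|X_j|^2\le4\,\E_j\int_{t_j}^{t_{j+1}}|X|^2$ if $c_2$ is large. Summation over
$j$ gives
$$
\Delta\lesssim\sqrt{h_0}\;\E\Big[\int_0^T|X|^2ds+|X_T|^2\Big].
$$
It\^o's formula gives $\E|X_T|^2\lesssim|x|^2+\E\int|X|^2$, and
$\E\int|X|^2\le N\bar J\le N(N|x|^2+\Delta)$. Therefore
$\Delta\lesssim\sqrt{h_0}(|x|^2+\Delta)$, which proves the claim for large $c_2$. \qed

\section{Optimality of the bound}

The auxiliary notation of the previous section is no longer in use. We fix a large
integer $k$ and put $m=2^k$.

\subsection{A query problem}

A partial Boolean function assigns a sign to each of a set of \emph{valid} strings of
signs. Let $\mathsf R(g)$ be the least worst-case number of entries read by a
randomized algorithm which computes $g$ with error probability at most $1/3$ on every
valid input. The composition $F\circ g$ replaces each argument of $F$ by a copy of $g$
on its own block of variables. An input is valid if all the blocks, and the resulting
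argument of $F$, are valid.

\begin{theorem}[{\cite[Corollary 1]{GLSS}}]\label{th:comp}
There is an absolute $\gamma>0$ such that
$\mathsf R(F\circ g)\ge\gamma\,\mathsf R(F)\sqrt{\mathsf R(g)}$ for all partial Boolean
functions $F$ and $g$.
\end{theorem}

In \cite{GLSS} the outer function may be a relation and is computed with error $4/9$.
For Boolean $F$, majority voting shows that this changes only the constant.

We now define $g$. An \emph{address} is a pair
$(\xi,\zeta)\in\{\pm1\}^{2m^2}\times\{\pm1\}^{k+1}$, and a \emph{table} assigns a sign
to every address. A \emph{seed} consists of the following:
\begin{itemize}
\item a sign $\epsilon(a)$ for every word $a$ over $\{\pm1\}$ of length less than $2m^2$;
\item for every $\xi$, a bijection $\pi_\xi$ from $\{\pm1\}^{k+1}$ onto
$\{\pm\frac12,\pm\frac32,\dots,\pm(m-\frac12)\}$.
\end{itemize}
Given a seed and a sign $b$, put $\theta_j=\epsilon(\xi_1\cdots\xi_{j-1})\,\xi_j$ and
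$$
\Sigma^b(\xi)=\sum_{j:\,(-1)^j=b}\theta_j,\qquad
f^b(\xi,\zeta)=\mathrm{sign}\big(\Sigma^b(\xi)+\pi_\xi(\zeta)\big).
$$

\begin{lemma}\label{lem:mart}
Fix the seed and let the address be uniform. Then
$$
\phi:=\E[f^b\mid\xi]=\sum_{j=1}^{2m^2}\alpha_j\xi_j,
$$
where $\alpha_j$ depends only on $\xi_1,\dots,\xi_{j-1}$ and vanishes unless
$(-1)^j=b$. Moreover $\E\phi^2\ge1/4$.
\end{lemma}
\pf We have $\phi=\max(-1,\min(1,s))$ with $s=\Sigma^b/m$. Each $\theta_j$ is a fair
sign independent of $\xi_1,\dots,\xi_{j-1}$. So $\E\phi=0$, and
$\E[\phi\mid\xi_1,\dots,\xi_j]$ depends only on the current partial sum of $\Sigma^b$
and on the number of its remaining terms. Neither changes at an index with
$(-1)^j\ne b$. This proves the representation. Finally $\phi^2\ge s^2-s^4/4$, while
$\E s^2=1$ and $\E s^4\le3$. \qed

Let $\mathcal J$ be the number of seeds. An input of $g$ is a list of $\mathcal J$
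tables. It is valid with value $b$ if it lists the tables $f^b$, one for each seed, in
some order. By Lemma \ref{lem:mart} the value is unambiguous.

\begin{lemma}\label{lem:query}
$\mathsf R(g)\ge\sqrt{m/12}$.
\end{lemma}
\pf Fix a deterministic algorithm making at most $q\le m$ distinct queries. For each
$b$, order the list uniformly at random. Replacing the seeds of the tables it visits by
independent uniform seeds changes the law of the answers by at most $q^2/(2\mathcal J)$
in total variation. With independent seeds, we couple the runs for $b=1$ and $b=-1$
until their answers first differ. In each run we reveal only the signs $\epsilon$ along
the queried words $\xi$ and the queried values $\pi_\xi(\zeta)$.

Extend $\Sigma^\pm$ to prefixes by taking partial sums, each in its own run. We claim
that the coupling can be chosen so that, after $i$ queries,
$|\Sigma^+(a)-\Sigma^-(a)|\le3i$ for every explored prefix $a$ of every table.

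Consider a new word $\xi$ whose longest explored prefix has length $j_0$. In each run,
the variables $\theta_j$ with $j\ge j_0+2$ are fresh independent fair signs. Whenever
$2l-1\ge j_0+2$, let $\theta_{2l}$ in the first run equal $\theta_{2l-1}$ in the second.
Draw the other new signs independently. Between the explored prefix and any new prefix,
at most three terms of the two sums are unmatched: those of index $j_0+1$ and $j_0+2$,
and the last one. This proves the claim by induction.

Use the same bijections $\pi_\xi$ in both runs. At each query, $\pi_\xi(\zeta)$ is
conditionally uniform on at least $2m-q\ge m$ values. By the claim, at most $3q$ of them
lead to different answers. So the runs separate with probability at most $3q^2/m$.

Since $\mathcal J\ge m$, the two original laws of the answers are within $4q^2/m$ in
total variation. Averaging over the coins of a randomized algorithm preserves this
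bound. An error of at most $1/3$ therefore requires $4q^2/m\ge1/3$. \qed

\subsection{The switching system}

The state is $X=(x_1,x_2,y_1,y_2,v)\in\R^5$ and the control is $(u_1,u_2,u_3)$. We take
$C=0$ and $S=G=\Id$. Time is divided into \emph{rounds}, each made of three stages of
length one. In the first stage $A=B=0$. In the third stage $\dot v=u_3$. In the second
stage the dynamics depend on the current mark, as in the following table. Coordinates
which are not mentioned stay constant.
\begin{center}
\begin{tabular}{ll}
mark & dynamics in the second stage\\\hline
reset & $\dot y_1=u_1,\quad\dot y_2=u_2$\\
$(\mathrm{step},\sigma,\xi)$,\quad $\sigma,\xi=\pm1$ &
$\dot y_1=\xi v,\quad\dot y_2=\sigma\xi v$\\
$(\mathrm{move},i)$,\quad $i=1,2$ & $\dot X=\Omega_iX$\\
$(\mathrm{read},\zeta)$,\quad $\zeta=\pm1$ & $\dot x_2=\zeta v$\\
$(\mathrm{test},b)$,\quad $b=\pm1$ &
$\dot X=e_be_b'X$,\quad $e_b=(-b,1,0,0,0)'/\sqrt2$
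\end{tabular}
\end{center}
Here $\Omega_i$ is a skew-symmetric logarithm of a rotation which fixes $v$, permutes
the other coordinates up to sign, and puts $(x_i,y_i)$ in the first two places. Such a
rotation exists, because the sign in the third place can be used to make the
determinant one. The system has eleven marks and does not depend on $k$.

We next define the switching laws. Let $F$ be a partial Boolean function of $M$
variables, and let $F_k=(\cdots(F\circ g)\circ\cdots)\circ g$, with $k$ copies of $g$.
A valid input of $F_k$ is a family of $M$ trees of height $k$ with a sign at each node.
The input itself consists of the signs of the leaves. The children of a node are indexed
by a table number and an address. Their signs form a valid input of $g$, whose value is
the sign of the node. Let $b_1,\dots,b_M$ be the signs of the roots.

Given such an input, let exactly one jump occur in the first stage of every round, at
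independent uniform times. There are $k$ \emph{blocks} of rounds, and each block leads
from a node to one of its children. The marks of a block are, in order,
$$
\text{reset};\qquad(\mathrm{step},(-1)^j,\xi_j),\ \ j\le2m^2;\qquad(\mathrm{move},i);
\qquad(\mathrm{read},\zeta_l),\ \ l\le k+1 .
$$
All the $\xi_j$, $i$ and $\zeta_l$ are independent and uniform. The time of the reset
jump selects the table number, through a division of its stage into $\mathcal J$ equal
parts. In the first block we use $M\mathcal J$ parts, so that it also selects the tree.
The table number and $(\xi,\zeta)$ determine the child.

After the $k$ blocks come $3k$ rounds with the mark $(\mathrm{test},b)$, where $b$ is
the sign of the leaf that was reached. The horizon is
$$
T=3k\,(2\cdot4^k+k+6).
$$
The jump times have continuous conditional laws, so Assumption (A) holds. The input
affects a path only through its test mark. Hence \emph{each call to the simulator can be
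answered by reading at most one entry of the input}.

\begin{proposition}\label{prop:plant}
For all sufficiently large $k$ the following holds.
\begin{enumerate}
\item Hypothesis \ref{hyp} holds with $N=2^{11k}$, and $T\le2^{11k}$.
\item Let $\bar x=(1,1,0,0,0)$. There are numbers $V^+$ and $V^-$, depending only on
$k$, such that
$$
\langle P_0\bar x,\bar x\rangle=\frac1M\sum_{i=1}^MV^{b_i}.
$$
\item $V^+\le9T+5$ and $V^-\ge2e^{6k}16^{-k}$.
\end{enumerate}
\end{proposition}

\pf \emph{First step: the bound on $P$.} Start from a unit state at any time. Use the
next complete third stage, if there is one, to bring $v$ to zero, and apply no control
at other times. After that stage only the test marks change $|X|$. So
$|P_t|\le cTe^{6k}$. Since $4e^6<2^{11}$, this proves the first assertion.

\emph{Second step: dependence on the root sign.} The point process reveals nothing
during second and third stages, so there $P$ follows an ordinary Riccati equation.
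Across a first stage $[t,t+1]$ we have $P_t=\Id+\E_tP_{t+1}$.

We claim that, at the start of a block, $P$ depends only on the height and the sign of
the current node. At the start of the test rounds it depends only on the sign of the
leaf. Suppose that the claim holds at the next lower height. Then the value of $P$ after
the first stage of the block is determined by the selected table. At the start of the
block it is $\Id$ plus the average over the list. The list is determined, up to order,
by the sign of the node, and the claim follows. In the first block the average also runs
over the $M$ trees. This proves the second assertion. For the third one we may take
$M=1$.

\emph{Third step: the bound on $V^+$.} Suppose that a block starts at a node of sign
$b$, with $|x_1|=1$, $x_2=bx_1$ and all coordinates in $[-1,1]$. For a root of sign $+1$
this holds at $\bar x$. A control may depend on the law, and hence on the table $f$ once
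the reset jump has occurred. In the reset round, bring $y_1$ and $y_2$ to zero. Before
the $j$th step round, bring $v$ to $x_1\alpha_j$, with $\alpha_j$ from Lemma
\ref{lem:mart}. Since $(-1)^j\alpha_j=b\alpha_j$, the step rounds end with
$$
y_1=x_1\phi,\qquad y_2=bx_1\phi=x_2\phi .
$$
After either move, the new coordinates satisfy $|x_1|=1$ and $x_2=x_1\phi$. Write
$f=\phi+\sum_l\tilde\alpha_l\zeta_l$, with $\tilde\alpha_l$ depending only on $\xi$ and
$\zeta_1,\dots,\zeta_{l-1}$. Before the $l$th read round, bring $v$ to
$x_1\tilde\alpha_l$. The block then ends with $x_2=fx_1$. As $f$ is the sign of the
child, the procedure can be repeated.

The conditional expectations of $f$, and the coefficients $\alpha_j$ and
$\tilde\alpha_l$, lie in $[-1,1]$. Using constant controls in each stage, we therefore
have $|X|^2\le5$ and $|u|^2\le4$ throughout. In the test rounds $e_b'X=0$, so the state
does not move. The cost is at most $9T+5$.

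\emph{Fourth step: the bound on $V^-$.} Take any admissible control. Let $d=x_2-bx_1$ at
the start of a block at a node of sign $b$. Let $d^+$ be the same quantity at the end of
the block, formed with the sign of the child. Condition on the past at the end of the
reset round, and put $\sigma^2=\E\phi^2\ge1/4$.

Let $v_j$ be the value of $v$ at the start of the $j$th step round. It is fixed before
$\xi_j$ is drawn. The step rounds leave $x_1,x_2$ unchanged. They add $\sum_jv_j\xi_j$ to
$y_1$ and $\sum_j(-1)^jv_j\xi_j$ to $y_2$. At their end, Lemma \ref{lem:mart} gives
$$
\E[y_2\phi]=\sum_j(-1)^j\E[v_j\alpha_j]=b\,\E[y_1\phi].
$$
Put $r_i=y_i-x_i\phi$. Then $\E[(r_2-br_1)\phi]=-d\sigma^2$, and the Cauchy--Schwarz
inequality yields
$$
d^2\sigma^2\le2\,\E(r_1^2+r_2^2).
$$
The read rounds add martingale differences to the second coordinate. So, given the past
just after the mark $(\mathrm{move},i)$, the mean of $d^+$ is $r_i$. Since $i$ is uniform,
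$$
\E(d^+)^2\ge\tfrac12\E(r_1^2+r_2^2)\ge\tfrac14\sigma^2d^2\ge d^2/16 .
$$
For a root of sign $-1$, the state $\bar x$ has $d=2$. After $k$ blocks we thus have
$\E d^2\ge4\cdot16^{-k}$. The test rounds multiply $d$ by $e^{3k}$, whatever the control.
Finally $|X_T|^2\ge d^2/2$ at time $T$, so $V^-\ge2e^{6k}16^{-k}$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Given a large $N$, let $k=\lfloor(\log N)/11\rfloor$. By Proposition \ref{prop:plant},
all the laws constructed above satisfy Hypothesis \ref{hyp}, and $T\le N$. Since
$e^6/16>4$, for large $k$ we also have
$$
V^->4V^+,\qquad V^--V^+\ge100 .
$$
Theorem \ref{th:comp}, applied $k$ times, and Lemma \ref{lem:query} give
\begin{equation}\label{eq:final}
\mathsf R(F_k)\ge\mathsf R(F)\big(\gamma\,(2^k/12)^{1/4}\big)^k\ge\mathsf R(F)\,2^{k^2/5}
\end{equation}
for large $k$.

Suppose that an algorithm has cost at most $q$ for every law, and that its output, when
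successful, determines $F_k$. Answer its calls by reading the input, and stop it if it
attempts more than $12q$ calls. By Markov's inequality, the error probability is then at
most $1/4+1/12=1/3$. Hence $12q\ge\mathsf R(F_k)$.

For the second assertion take $M=1$ and let $F$ be the identity. An estimate within a
factor of two distinguishes $V^+$ from $V^-$, so \eqref{eq:final} applies with
$\mathsf R(F)=1$.

For the first assertion let $F$ be the sign of $\bar b=M^{-1}\sum_ib_i$, valid when
$|\bar b|\ge\eps/10$. For large $M$ we have $\mathsf R(F)\ge\eps^{-2}/c$. Indeed,
independent signs of mean $\pm\eps/5$ form a valid input of value $\pm1$ with probability
tending to one. Each query contributes relative entropy at most $c\eps^2$ between the two
laws, and Pinsker's inequality gives the bound. By Proposition \ref{prop:plant},
$$
\langle P_0\bar x,\bar x\rangle=\frac{V^++V^-}2-\bar b\,\frac{V^--V^+}2 .
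$$
The last term has modulus at least $5\eps$. An error of $\eps$ in $P_0$ changes the
left-hand side by at most $2\eps$. So a successful estimate determines $F_k$, and
\eqref{eq:final} gives $q\ge2^{k^2/5}\eps^{-2}/c$. In both cases the stated bound follows
for a small absolute $c_0$ and all large $N$. \qed

\end{document}
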